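\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Full Expressivity of Complex Markov Logic Networks:\\ One Polynomial Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Ku\v{z}elka's theorem that complex Markov logic networks containing a tautology are {\em fully expressive}. The earlier arguments rest on the multi-dimensional discrete Fourier transform. Ours writes down one polynomial in one variable and reads the weights off its monomials. The same few lines show that one component per attainable count vector suffices, which is optimal in general, and that complex numbers are needed only to supply minus signs.
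\end{abstract}

\section{INTRODUCTION}

Markov logic networks (MLNs) \cite{rd} describe distributions on relational structures by attaching weights to first-order formulas. Whether lifted inference in an MLN is tractable is decided mainly by the formulas. It is therefore useful to know which distributions can be reached by changing the weights alone.

Ku\v{z}elka \cite{k-uai} formalized this question. He called a set of formulas {\em fully expressive} if suitable weights produce every joint distribution of the formulas' numbers of true groundings. Ordinary MLNs usually fail this test. His main theorem states that {\em complex MLNs} ($\mathbb{C}$-MLNs), in which each formula carries a vector of complex weights, pass it whenever the tautology $\top$ is one of the formulas. His proof builds point masses from roots of unity on a multi-dimensional grid and then mixes them. A footnote points to a shorter route through the inverse discrete Fourier transform (DFT), which is the simplest earlier proof known to us.

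In this paper we prove the theorem without a grid, a transform or roots of unity. We encode the counts $n_1,n_2,n_3,\dots$ of a possible world by the single number $t = 2^{n_1}3^{n_2}5^{n_3}\cdots$. Every monomial $c\,t^k$ is a component of a $\mathbb{C}$-MLN, and a polynomial in $t$ can be given any values at finitely many points. That is the whole argument. Both ingredients, prime encoding and Lagrange's formula, are classical, and Section~\ref{sec:related} describes their closest earlier uses. As by-products, we obtain a sharp bound on the number of components and networks in which inference needs only rational arithmetic.

\section{BACKGROUND}

This section recalls the definitions from \cite{k-uai}. None of the results of that paper is used.

\subsection{POSSIBLE WORLDS AND COUNTS}

We work in a function-free first-order language with finitely many predicates and a finite domain $\Delta$. Let $\Omega$ be any non-empty set of possible worlds over $\Delta$; it is necessarily finite. We write $N(\alpha,\omega)$ for the number of groundings of a formula $\alpha$ that hold in the world $\omega$. In particular, $N(\top,\omega)=1$ for all $\omega$.

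Throughout, $\Psi=\{\alpha_1,\dots,\alpha_m,\top\}$ is a set of formulas. The {\em count vector} of $\omega$ is
$$\mathbf{N}(\omega)=[N(\alpha_1,\omega),\dots,N(\alpha_m,\omega)].$$
The coordinate of $\top$ is constant, so we leave it out.

\begin{definition}[Support]
The support of $\Psi$ on $\Omega$ is $S=\{\mathbf{N}(\omega) : \omega\in\Omega\}$. For $\mathbf{n}\in S$ we put $\Omega_{\mathbf{n}}=\{\omega\in\Omega : \mathbf{N}(\omega)=\mathbf{n}\}$.
\end{definition}

\noindent The sets $\Omega_{\mathbf{n}}$ are non-empty and partition $\Omega$.

\subsection{$\mathbb{C}$-MLNS}

\begin{definition}[$\mathbb{C}$-MLN]
A $\mathbb{C}$-MLN on $\Psi$ assigns to the formulas weight vectors $\mathbf{w}_1,\dots,\mathbf{w}_m,\mathbf{w}_\top\in\mathbb{C}^d$, for some $d\geq 1$. It defines
\begin{equation}\label{eq:cmln}
p(\omega)=\frac{1}{Z}\sum_{k=1}^{d}\exp\Big([\mathbf{w}_\top]_k+\sum_{j=1}^m[\mathbf{w}_j]_k\cdot N(\alpha_j,\omega)\Big).
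\end{equation}
The $d$ exponentials are its {\em components}, and $Z$ is their sum over all $k$ and all $\omega\in\Omega$. The network is {\em proper} if $Z\neq 0$ and all the values $p(\omega)$ lie in $[0,1]$.
\end{definition}

\noindent Thus we can specify a $\mathbb{C}$-MLN one component at a time, by giving one complex weight to each formula.

\subsection{FULL EXPRESSIVITY}

\begin{definition}[Full Expressivity]
The {\em count distribution} of a proper $\mathbb{C}$-MLN is $q(\mathbf{n})=\sum_{\omega\in\Omega_{\mathbf{n}}}p(\omega)$. The $\mathbb{C}$-MLNs on $\Psi$ are fully expressive if every probability distribution on $S$ is the count distribution of a proper $\mathbb{C}$-MLN on $\Psi$.
\end{definition}

\section{A MOTIVATING EXAMPLE}

Take $\Psi=\{\textit{heads}(x),\top\}$ on a domain of two coins, and suppose that we want the number $n$ of heads to be uniform on $\{0,1,2\}$. Two worlds have $n=1$, so a world with $n=0,1,2$ must get probability $\frac13,\frac16,\frac13$, respectively. The corresponding values of $t=2^n$ are $1,2,4$. The parabola through $(1,\frac13)$, $(2,\frac16)$ and $(4,\frac13)$ is
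$$\frac23-\frac5{12}\,t+\frac1{12}\,t^2 \;=\; \frac23-\frac5{12}\,e^{n\ln 2}+\frac1{12}\,e^{n\cdot 2\ln 2}.$$
The right-hand side already has the form (\ref{eq:cmln}), with $Z=1$. The formula $\textit{heads}(x)$ has weights $[0,\ \ln 2,\ 2\ln 2]$, and $\top$ has weights $[\ln\frac23,\ \ln\frac5{12}+i\pi,\ \ln\frac1{12}]$. For the general case we only need one more prime for each further formula.

\section{A SHORT PROOF OF FULL EXPRESSIVITY}

The first assertion below is Theorem 1 of \cite{k-uai}. The second comes out of the same construction.

\begin{theorem}\label{thm:main}
For any $\Psi=\{\alpha_1,\dots,\alpha_m,\top\}$ and any $\Omega$, every distribution $Q$ on $S$ is the count distribution of a proper $\mathbb{C}$-MLN on $\Psi$. Moreover, $|S|$ components suffice, and the weights of $\alpha_1,\dots,\alpha_m$ can be taken to be real.
\end{theorem}

\begin{proof}
Let $r_1,\dots,r_m$ be the first $m$ primes. By unique factorization, the numbers $t_{\mathbf{n}}=r_1^{n_1}\cdots r_m^{n_m}$, $\mathbf{n}\in S$, are distinct. Define real numbers $c_k$ by
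\begin{equation}\label{eq:poly}
P(x)=\sum_{k=0}^{|S|-1}c_k x^k=\sum_{\mathbf{n}\in S}\frac{Q(\mathbf{n})}{|\Omega_{\mathbf{n}}|}\prod_{\mathbf{s}\in S\setminus\{\mathbf{n}\}}\frac{x-t_{\mathbf{s}}}{t_{\mathbf{n}}-t_{\mathbf{s}}}.
\end{equation}
At $x=t_{\mathbf{n}}$ the product indexed by $\mathbf{n}$ equals $1$ and every other product has a zero factor. Hence $P(t_{\mathbf{n}})=Q(\mathbf{n})/|\Omega_{\mathbf{n}}|$, and in particular $P\neq 0$.

For each $k$ with $c_k\neq0$, take a component in which $\alpha_j$ has weight $k\ln r_j$ and $\top$ has weight $\log c_k$, meaning $\ln|c_k|+i\pi$ when $c_k<0$. At a world $\omega\in\Omega_{\mathbf{n}}$ these components add up to
$$\sum_{k:\,c_k\neq0}\exp\Big(\log c_k+k\sum_{j=1}^m n_j\ln r_j\Big)=\sum_k c_k\,t_{\mathbf{n}}^k=\frac{Q(\mathbf{n})}{|\Omega_{\mathbf{n}}|}\in[0,1].$$
Summing over $\Omega_{\mathbf{n}}$ gives $Q(\mathbf{n})$. Therefore $Z=1$, the network is proper, and its count distribution is $Q$.
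\end{proof}

This completes the proof. The rest of the paper is discussion.

\begin{remark}
The only fact about non-real numbers that we used is $e^{i\pi}=-1$. The minus signs cannot be avoided: if all weights are real, then every component is positive, and no count vector can have probability zero.
\end{remark}

\begin{remark}\label{rem:real}
The primes serve only to keep the $t_{\mathbf{n}}$ apart. We could equally pick any $\mathbf{u}\in\mathbb{R}^m$ outside the finitely many hyperplanes $\langle\mathbf{u},\mathbf{n}-\mathbf{s}\rangle=0$, where $\mathbf{n}\neq\mathbf{s}$ range over $S$, put $t_{\mathbf{n}}=e^{\langle\mathbf{u},\mathbf{n}\rangle}$, and give $\alpha_j$ the weights $k u_j$. In this form the proof also works when the counts $N(\alpha_j,\omega)$ are replaced by arbitrary real-valued features of $\omega$.
\end{remark}

\subsection{WHY IS THIS SIMPLER?}

Two steps are shared with \cite{k-uai}: the mass $Q(\mathbf{n})$ is spread evenly over $\Omega_{\mathbf{n}}$, and coefficients are stored in the weight of $\top$. The substance of the theorem lies between these steps, in writing $f(\mathbf{n})=Q(\mathbf{n})/|\Omega_{\mathbf{n}}|$ as a linear combination of exponentials. Spelled out, the inverse-DFT route \cite[footnote 7]{k-uai} does this as follows.
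\begin{enumerate}
\item Bound the counts. With $v_j$ the number of variables of $\alpha_j$ and $M_j=|\Delta|^{v_j}+1$, extend $f$ by zeros to the grid $\mathcal{J}=\prod_j\{0,\dots,M_j-1\}$.
\item Define the $m$-dimensional DFT of $f$ on $\mathcal{J}$.
\item Prove the orthogonality relations: for $\mathbf{n},\mathbf{s}\in\mathcal{J}$, the sum $\sum_{\mathbf{k}\in\mathcal{J}}\exp\big(2\pi i\sum_j k_j(n_j-s_j)/M_j\big)$ vanishes unless $\mathbf{n}=\mathbf{s}$. For this, factor it into $m$ geometric series and evaluate them at roots of unity.
\item Exchange two summations over $\mathcal{J}$ to deduce the inversion formula.
\end{enumerate}
The proof written out in \cite{k-uai} uses the same grid and the same orthogonality relations to construct a separate network for each point mass. It then rescales these networks and concatenates their weight vectors.

The Fourier proofs are thus brief only when orthogonality or inversion is quoted. In our proof, the four steps are replaced by the distinctness of the $t_{\mathbf{n}}$ and one substitution into (\ref{eq:poly}). There is no cancellation to establish, because each unwanted term has a zero factor. Remark~\ref{rem:real} shows that the grid is not present in disguise: the argument does not even need the counts to be integers.

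\subsection{CAN WE USE FEWER COMPONENTS?}

The construction in \cite{k-uai} uses up to $|\mathcal{J}|^2$ components, and Remark 3 there notes that this can be lowered to $|\mathcal{J}|$. Since $S\subseteq\mathcal{J}$, Theorem~\ref{thm:main} includes that bound, and it can be much better. For the formulas $\textit{heads}(x)$ and $\textit{heads}(x)\wedge\textit{heads}(y)$ on $\ell$ coins, every count vector has the form $[n,n^2]$. So $|S|\leq\ell+1$, whereas $|\mathcal{J}|=(\ell+1)(\ell^2+1)$.

In general $|S|$ cannot be lowered, even if all the weights are allowed to be complex.

\begin{proposition}
Let $\Psi=\{\textit{heads}(x),\top\}$ and let $\Omega$ consist of all worlds on $\ell$ coins, so that $|S|=\ell+1$. A $\mathbb{C}$-MLN on $\Psi$ under which all coins show heads with probability one has at least $\ell+1$ components.
\end{proposition}

\begin{proof}
By (\ref{eq:cmln}), a world with $n$ heads has probability $F(n)=\sum_{k=1}^d a_k z_k^n$ for some $a_k,z_k\in\mathbb{C}$. By assumption, $F(0)=\dots=F(\ell-1)=0$ and $F(\ell)\neq0$. Suppose that $d\leq\ell$ and write
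$$R(x)=x^{\ell-d}\prod_{k=1}^d(x-z_k)=\sum_{n=0}^{\ell}b_nx^n.$$
Since $b_\ell=1$, we get $F(\ell)=\sum_{n}b_nF(n)=\sum_k a_kR(z_k)=0$, a contradiction.
\end{proof}

\section{INFERENCE WITH INTEGER WEIGHTS}

We now look at what the construction means for inference when $\Omega$ is the set of all worlds over $\Delta$. We use the standard reduction to weighted first-order model counting (WFOMC) \cite{vdb11}. For each $j$, introduce a fresh predicate $\xi_j$ whose arguments are the free variables $\mathbf{x}$ of $\alpha_j$. Let $\Gamma$ be the conjunction of the sentences $\forall\mathbf{x}:\xi_j(\mathbf{x})\Leftrightarrow\alpha_j(\mathbf{x})$. For a sentence $\gamma$, let $W_k(\gamma)$ be the WFOMC of $\Gamma\wedge\gamma$ in which each true $\xi_j$-atom has weight $r_j^k$ and every other literal has weight $1$. That is, $W_k(\gamma)$ is the sum, over the models of $\Gamma\wedge\gamma$, of the product of the weights of their literals.

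A world in $\Omega_{\mathbf{n}}$ extends to exactly one model of $\Gamma$, and that model has weight $t_{\mathbf{n}}^k$. Since $Z=1$, the network from Theorem~\ref{thm:main} satisfies
$$\Pr[\gamma]=\sum_{k=0}^{|S|-1}c_k\,W_k(\gamma).$$
For fixed $\Psi$, both the number of WFOMC calls and the bit-lengths of the weights $r_j^k$ are $O(|S|)$, which is polynomial in $|\Delta|$. These weights are positive integers and do not depend on $Q$. If $Q$ is rational, then so are the $c_k$, by (\ref{eq:poly}). Hence an exact model counter can be used as it stands, with no arithmetic on roots of unity.

\begin{remark}
This advantage concerns exact computation. The terms of the sum may cancel heavily, so in floating-point arithmetic the Fourier construction may well be preferable.
\end{remark}

\section{RELATED WORK}\label{sec:related}

The model, the notion of full expressivity and the theorem itself are due to Ku\v{z}elka \cite{k-uai}. Before that, Buchman and Poole \cite{bp} used complex parameters to make probabilistic logic programs fully expressive, in a sense that does not fix the rules in advance. Negative weights were used in WFOMC for Skolemization by Van den Broeck, Meert and Darwiche \cite{vdb14}.

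The work closest to our argument is also by Ku\v{z}elka. He first handled cardinality constraints by the DFT \cite{k-dft} and then replaced the DFT by Lagrange interpolation \cite[Proposition 4]{k-c2}. That proof packs the grid of counts into the exponents of one variable and recovers model counts as the coefficients of a polynomial. It addresses the problem of computing the counts for a given theory, whereas we construct a network with prescribed counts. The interpolation is also set up differently. There the count vectors index the coefficients, so the degree is governed by the size of the grid. Here they index the nodes, which is why only the attainable ones matter.

Evaluating at powers of distinct primes to keep monomials apart is a standard device in sparse interpolation, due to Grigoriev and Karpinski \cite{gk} and Ben-Or and Tiwari \cite{bt}. Raising all weights to the $k$-th power and interpolating over the distinct weights of configurations is familiar from counting complexity; see Dyer and Greenhill \cite{dg}. Abstractly, the fact that exponentials span all functions on a finite set of vectors is a case of Dedekind's lemma on the independence of characters. We claim none of these tools as new. Our contribution is the observation that they reduce the expressivity theorem, together with a sharp bound on the number of components, to the single formula (\ref{eq:poly}).

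\section{CONCLUSIONS}

We proved that $\mathbb{C}$-MLNs containing $\top$ are fully expressive by interpolating one univariate polynomial. The proof also explains where the expressivity comes from. A single ordinary MLN, with weights $\ln2,\ln3,\ln5,\dots$, already tells all count vectors apart. Every count distribution is then obtained as a signed mixture of the $|S|$ ordinary MLNs whose weights are $0,1,\dots,|S|-1$ times these.

\end{document}
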